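# THE DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY FOR STRONGLY RAYLEIGH SUBSAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ units are selected by a strongly Rayleigh design of fixed size, and that the responses are independent of each other and of the selection, with arbitrary distributions. Such designs include half-sampling and stratified, rejective, Sampford and determinantal sampling. It is shown that the Kolmogorov distance between the sample distribution function and its expectation exceeds $\epsilon$ with probability at most $C_n\exp(-2n\epsilon^2)$, for every $\epsilon>0$. The constants $C_n$ depend only on $n$, are bounded, and tend to 2. Thus Massart's exponent is valid at every sample size, and his constant is valid in the limit, uniformly over designs, populations and confidence levels. No rate of convergence is obtained. For determinantal, simple random and stratified samples, the one-sided distance is dominated by its i.i.d. counterpart in the increasing convex order, and the constant $2e$ is valid for every $n$.

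*Key words and phrases:* Subsample method, heterogeneous observations, sampling without replacement, stable polynomials, confidence bands, quantiles.

## 1. Introduction

Babu (1992) examined the half-sample method and the subsample method of Hartigan (1969) for observations that are independent but not identically distributed. He showed that an interval for a quantile of the average distribution, computed as though the data were i.i.d., is asymptotically conservative. The bootstrap behaves in the same way (Liu and Singh (1995)). Babu's conclusion concerns a single quantile, a fixed level and a smooth distribution. He also singled out sample surveys as a natural setting for subsampling. There the units are heterogeneous, and in addition they are selected in a dependent way. We ask whether the i.i.d. calculation is still safe in this setting, for all quantiles together and at all levels.

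For the empirical distribution function $F_n$ of an i.i.d. sample from $G$, the calculation in question is
$$P\Big(\sup_x|F_n(x)-G(x)|>\epsilon\Big)\le 2\exp(-2n\epsilon^2).\tag{1.1}$$
The inequality is due to Dvoretzky *et al.* (1956) and the best constant to Massart (1990). Reeve (2024) proved the one-sided bound $\exp(-2n\epsilon^2)$ without restriction on $\epsilon$. For independent heterogeneous observations, a comparison theorem of Bretagnolle (1981) then gives (1.1) with $2e$ in place of 2; see Shorack and Wellner ((1986), Chapter 25) and Périer *et al.* (2026). Bounds for simple random sampling are discussed by Greene and Wellner (2016).

Many other designs have the strong Rayleigh property of Borcea *et al.* (2009); see Brändén and Jonasson (2012). The concentration inequalities of Pemantle and Peres (2014) and Cryan *et al.* (2021) apply to these designs. However, they bound the deviation of the Kolmogorov distance from its mean, and their exponents are smaller than that of (1.1).

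We show that for all such designs of fixed size, (1.1) holds with $G=EF_n$ and with a constant $C_n$ in place of 2. The sequence $C_n$ is bounded (Section 3) and converges to 2 (Section 4). Neither the exponent nor the limit can be improved. As $\epsilon$ is unrestricted, the second result does not follow from a central limit theorem. In the special case of independent observations, it replaces Bretagnolle's factor $e$ by $1+o(1)$. We do not determine whether $C_n\le2$ for every $n$, nor do we evaluate $\sup_nC_n$. Section 5 extends Bretagnolle's comparison, and with it the explicit constant $2e$, to determinantal, simple random and stratified samples.

The martingales of the i.i.d. theory are not available here. Negative association alone leads to a comparison with a Poisson process, whose variance at the median is $n/2$ instead of $n/4$, and half of the exponent is lost. We therefore use it only on short intervals, of the kind introduced by Pickands (1969) for Gaussian processes. To obtain the constant, we tilt the sample exponentially. The tilted process on each interval has Gaussian limit points, whose drift and covariance depend on the design. A favourable drift can make a crossing more likely, but we show that the tilt then costs at least as much as the drift gains. These estimates are collected in the Appendix.

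## 2. Description of the sampling schemes

Let $X_1,\dots,X_n$ be real random variables. Write
$$N(A)=\#\{i:X_i\in A\},\qquad F_n(x)=n^{-1}N(-\infty,x],\qquad G=EF_n,$$
$$D_n^+=\sup_x(F_n(x)-G(x)),\qquad D_n=\sup_x|F_n(x)-G(x)|.$$
For a finite partition of the line into intervals $A_j$, single points being allowed, put
$$g(z)=E\prod_jz_j^{N(A_j)}.\tag{2.1}$$
This is a homogeneous polynomial of degree $n$. We call the sample *stable* if, for every such partition, $g(z)\ne0$ whenever all the $z_j$ have positive imaginary parts.

The main example is as follows. Let $Y_1,\dots,Y_m$ be independent, with distribution functions $H_1,\dots,H_m$, possibly degenerate. Let $s$ be a random subset of $\{1,\dots,m\}$ of size $n$, independent of the $Y_k$. The design is *strongly Rayleigh* if $E\prod_{k\in s}w_k\neq0$ whenever all the $w_k$ have positive imaginary parts. Substituting $w_k=\sum_jz_jP(Y_k\in A_j)$ shows that $\{Y_k:k\in s\}$ is then stable, with
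$$G=n^{-1}\sum_{k=1}^mP(k\in s)H_k .$$
If the inclusion probabilities are equal, $G$ is the average of the $H_k$. Simple random, stratified, rejective, Sampford and projection determinantal designs are strongly Rayleigh (Borcea *et al.* (2009), Brändén and Jonasson (2012)). This covers a half-sample, and Hartigan's subsample given its size. The case $m=n$ is that of independent observations.

Fix a partition. Let $K(a)=\log E\exp\{\sum_ja_jN(A_j)\}$, and let
$$K^0(a)=n\log\sum_jG(A_j)e^{a_j}$$
be the same function for an i.i.d. sample from $G$. A *tilted law* is one with density $\exp\{\sum_ja_jN(A_j)-K(a)\}$ for some real vector $a$.

LEMMA 2.1. *A stable sample has the following properties.*

(i) *Under every tilted law, each $N(A_j)$ is distributed as a sum of $n$ independent Bernoulli variables, possibly degenerate.*

(ii) *$K(a)\le K^0(a)$ for all real $a$.*

(iii) *The counts $N(A_j)$ are negatively associated: increasing functions of disjoint sets of counts have non-positive covariance.*

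PROOF. These facts are known. Fix all the variables of $g$ but one at positive values. By Hurwitz's theorem the resulting polynomial has only real zeros. Its coefficients are non-negative and its degree is at most $n$, which gives (i).

For a positive vector $x$, the monic polynomial $u\mapsto g(x+u\mathbf 1)$ has only real zeros, and these are negative. Write it as $\prod_{i=1}^n(u+y_i)$. Then $\prod y_i=g(x)$ and $\sum y_i=n\sum_jG(A_j)x_j$. The inequality between the arithmetic and geometric means gives (ii).

Part (iii) is the negative association theorem of Borcea *et al.* ((2009), Section 4), applied to the polarization of $g$. That construction represents the counts as sums over disjoint blocks of strongly Rayleigh indicators. This completes the proof.

It is enough to bound $D_n^+$ and $D_n$ when $G$ is uniform on $[0,1]$. To see this, given the sample, draw $U_i$ independently and uniformly from $[G(X_i-),G(X_i)]$. The average distribution of the $U_i$ is uniform. Almost surely, for all $x$, we have $X_i\le x$ if and only if $U_i\le G(x)$. So neither distance decreases on passing to the $U_i$.

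The new sample is also stable. Given a partition of $[0,1]$, partition the line into the $G$-quantiles of its division points and the open intervals they leave. The polynomial of the $U_i$ is obtained from (2.1) by replacing each variable with a convex combination of the new variables.

Finally, $-X_1,\dots,-X_n$ is stable. A bound for $D_n^+$ over all stable samples therefore gives twice that bound for $D_n$.

## 3. A bound for every sample size

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

THEOREM 3.1. *For every stable sample of size $n$ and every $\epsilon>0$,*
$$P(D_n>\epsilon)\le C\exp(-2n\epsilon^2-cn\epsilon^4).\tag{3.1}$$

We take $G$ uniform and $0<\epsilon<1$, and put
$$\lambda=\sqrt n\,\epsilon,\qquad\theta=4\epsilon,\qquad W(t)=N[0,t]-nt,\qquad\xi(t)=\theta W(t)-4\lambda^2.$$
Thus $n\theta^2=16\lambda^2$, and $D_n^+>\epsilon$ if and only if $\sup_t\xi(t)>0$. If $p_1,\dots,p_n$ are the Bernoulli parameters of $N[0,t]$, let
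$$r(t)=\tfrac14-n^{-1}\operatorname{Var}W(t)=n^{-1}\sum_i(p_i-\tfrac12)^2\ \ge\ (t-\tfrac12)^2.\tag{3.2}$$

We shall use the local limit theorem for a sum $S$ of independent Bernoulli variables with variance $\sigma^2>0$ (see Pitman (1997)). With $\phi$ the standard normal density,
$$\sup_k|\sigma P(S=k)-\phi((k-ES)/\sigma)|\le C/\sigma.\tag{3.3}$$
In particular, $P(S=k)\le C/\sigma$.

LEMMA 3.1. *There is an absolute constant $c_0>0$ such that, with*
$$\rho(t)=\lambda^{-1}\exp\{-2\lambda^2-c_0\lambda^2(r(t)+\theta^2)\},$$
*we have $P(\xi(t)>-y)\le Ce^y\rho(t)$ for all $t\in[0,1]$ and all real $y$.*

PROOF. For $p\in[0,1]$ let $p(u)=pe^u/(1-p+pe^u)$, so that $p'(u)=p(u)(1-p(u))\le1/4$. By Taylor's formula,
$$\kappa:=\log Ee^{\theta W(t)}=2\lambda^2-\sum_i\int_0^\theta(\theta-u)(p_i(u)-\tfrac12)^2du.\tag{3.4}$$
We claim that the $i$-th integral is at least $c\theta^2\{(p_i-\frac12)^2+\theta^2\}$. If $|p_i-\frac12|\ge\theta/16$, this holds because $|p_i(u)-\frac12|\ge|p_i-\frac12|/2$ for $u\le\theta/8$. Otherwise $p_i\in[\frac14,\frac34]$, so $p_i'\ge c$ on $[0,4]$. The integral over $[0,\theta/2]$ is then at least $c\theta^4$, and the claim again holds. Hence, for some $c_0>0$,
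$$\kappa\le2\lambda^2-2c_0\lambda^2(r(t)+\theta^2).$$

Let $\tilde E$ denote expectation under the law tilted by $e^{\theta W(t)}$. The variance of $W(t)$ under this law is
$$v=\frac n4-\sum_i(p_i(\theta)-\tfrac12)^2\ge n\Big(\frac14-2r(t)-\frac{\theta^2}8\Big).$$
Since $\xi(t)$ lies on a lattice of span $\theta\le4$, (3.3) gives
$$P(\xi(t)>-y)=e^{\kappa-4\lambda^2}\tilde E\big(e^{-\xi(t)};\,\xi(t)>-y\big)\le e^{\kappa-4\lambda^2+y}\min\Big(1,\frac C{\theta\sqrt v}\Big).$$
If $r(t)+\theta^2\le1/16$, then $v\ge n/8$ and the minimum is at most $C/\lambda$. Otherwise $\exp\{-c_0\lambda^2(r(t)+\theta^2)\}\le C/\lambda$. This completes the proof.

LEMMA 3.2. *Let $t\in[0,1]$, $h>0$ and $J=[t,t+h/(16\lambda^2)]\cap[0,1]$. If $2\le\beta\le8/\theta$, $x\ge0$ and $y$ is real, then*
$$P\Big(\xi(t)\le-y-x,\ \sup_J\xi>-y\Big)\le C\rho(t)\exp\{y+50\beta^2h-(\beta-1)x\}.\tag{3.5}$$
*Further,*
$$P\Big(\sup_J\xi>-y\Big)\le C\rho(t)e^{y+200h}.\tag{3.6}$$

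PROOF. By right continuity, it suffices to treat the maximum over a finite subset of $J$ containing $t$. Let $Y$ be this maximum minus $\xi(t)$. Then $Y$ is the largest partial sum, including the empty one, of the variables $\theta(N(A_j)-EN(A_j))$ for consecutive intervals $A_j$ to the right of $t$.

By Theorem 1 of Shao (2000), the expectation of an increasing convex function of the largest partial sum of negatively associated variables is at most its value for independent variables with the same marginals. Apply Doob's $L^2$ inequality in the independent case, and then Lemma 2.1(i). Since $e^u-1-u\le50u^2$ on $[0,8]$, we get
$$Ee^{\beta Y}\le4\exp\{n|J|(e^{\beta\theta}-1-\beta\theta)\}\le4e^{50\beta^2h}.$$

By Lemma 2.1(iii), the probability in (3.5) is at most
$$\sum_{j\ge0}P(Y>x+j)\,P(\xi(t)>-y-x-j-1).$$
Markov's inequality and Lemma 3.1 now give (3.5). For (3.6), take $x=0$ and $\beta=2$, and add the bound of Lemma 3.1. This completes the proof.

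PROOF OF THEOREM 3.1. The assertion is trivial for $\epsilon\ge1$. It is also trivial for $\lambda<1/2$, if $C$ is large enough. Otherwise let $t_j=jh/(16\lambda^2)$ run through $[0,1]$. By (3.2) and comparison with a normal integral,
$$\sum_j\rho(t_j)\le C(1+h^{-1})\exp(-2\lambda^2-c_0\lambda^2\theta^2).\tag{3.7}$$
Sum (3.6) over these points, with $h=1$ and $y=0$. As $\lambda^2\theta^2=16n\epsilon^4$, this bounds $D_n^+$ as required, and hence also $D_n$. This completes the proof.

## 4. The limiting constant and bands for quantiles

Define
$$C_n=\sup\,e^{2n\epsilon^2}P(D_n>\epsilon),$$
where the supremum is over all stable samples of size $n$ and all $\epsilon>0$. By Theorem 3.1 the sequence $C_n$ is bounded. Let $\lambda_*=(\frac12\log2)^{1/2}$.

THEOREM 4.1. *For every $\lambda_1>\lambda_*$,*
$$\limsup_{n\to\infty}\ \sup\,e^{2\lambda^2}P(\sqrt nD_n^+>\lambda)\le1,\tag{4.1}$$
*where the supremum is over all stable samples of size $n$ and all $\lambda\ge\lambda_1$. Further,*
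$$\lim_{n\to\infty}C_n=2.\tag{4.2}$$

The proof is in the Appendix. For a distribution function $F$, let $F^{-1}(p)=\inf\{x:F(x)\ge p\}$. This is $-\infty$ for $p\le0$ and $+\infty$ for $p>1$.

COROLLARY 4.1. *Let $0<\alpha<1$ and $\epsilon=\{\log(2/\alpha)/(2n)\}^{1/2}$. For every stable sample of size $n$,*
$$P\big(F_n^{-1}(p-\epsilon)\le G^{-1}(p)\le F_n^{-1}(p+\epsilon)\ \text{for all }0<p<1\big)\ge1-\alpha C_n/2.$$

Indeed, the event in question contains $\{D_n\le\epsilon\}$. So the usual i.i.d. band fails with probability at most $(1+o(1))\alpha$, where the $o(1)$ depends on $n$ alone. The level may tend to zero at any speed, as it does when many variables are studied together. There is no condition on densities, on the sampling fraction or on the inclusion probabilities.

## 5. Determinantal and simple random subsamples

Call a sample *determinantal* if
$$g(z)=\det\Big(\sum_jz_j\Gamma(A_j)\Big)$$
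for every partition, where $\Gamma$ is a measure on the line whose values are positive semidefinite Hermitian $n\times n$ matrices and whose total mass is the identity. Independent observations correspond to diagonal $\Gamma$.

For another example, let $v_1,\dots,v_m$ be the columns of an $n\times m$ matrix with orthonormal rows. Select $s$ with probability $|\det(v_k:k\in s)|^2$. By the Cauchy–Binet formula, $\{Y_k:k\in s\}$ is determinantal, with $\Gamma=\sum_kv_kv_k^*H_k$.

Now take $n$ rows of the unitary Fourier matrix of order $m$. All the inclusion probabilities equal $n/m$. Permuting the columns at random makes $s$ uniform over the subsets of size $n$. Hence a simple random sample is a mixture of determinantal samples having the same $G$. Taking direct sums gives the same conclusion for stratified samples.

THEOREM 5.1. *Let the sample be determinantal, or a mixture of determinantal samples having the same $G$. For a bounded right continuous function $f$, let $M=\sup_x(nF_n(x)-f(x))$. Let $M^0$ be the same statistic for an i.i.d. sample of size $n$ from $G$. Then, for every increasing convex $\psi$,*
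$$E\psi(M)\le E\psi(M^0).\tag{5.1}$$
*Consequently, for all $n$ and all $\epsilon>0$,*
$$P(D_n^+>\epsilon)\le e\cdot e^{-2n\epsilon^2},\qquad P(D_n>\epsilon)\le2e\cdot e^{-2n\epsilon^2}.\tag{5.2}$$

The independent case is due to Bretagnolle (1981). The new step below is the reduction of a determinant to a product.

PROOF. It suffices to treat a determinantal sample, a maximum over points $x_1<\dots<x_d$, and $\psi(y)=y_+$, since a shift can be absorbed in $f$. As $y_+=\int_0^1\lceil y-u\rceil_+du$, we may also take the $f(x_j)$ to be integers.

Number the intervals $(-\infty,x_1],(x_1,x_2],\dots,(x_d,\infty)$ from 1 to $d+1$. For a vector $R$ of counts, put $e_0(R)=0$ and $e_j(R)=R_1+\dots+R_j-f(x_j)$. Define a linear functional on polynomials by
$$\Psi(z^R)=\max_{0\le j\le d}e_j(R).$$
Then $E\psi(M)=\Psi(g)$.

Let $\sigma$ be the last index at which the maximum is attained, and $\tau$ the last index with $e_j(R)\ge\Psi(z^R)-1$. Checking the possible positions of two added points gives
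$$\Psi(z^Rz_iz_j)=\Psi(z^R)+I(i\le\sigma)+I(j\le\sigma)+I(\sigma<i\le\tau)I(\sigma<j\le\tau).$$
Thus, if $\delta(z)=\sum_i\delta_iz_i$ is real and $\delta(\mathbf 1)=0$,
$$\Psi(z^R\delta^2)=\Big(\sum_{\sigma<i\le\tau}\delta_i\Big)^2\ge0.\tag{5.3}$$

Let $L(z)=\sum_jz_j\Gamma(A_j)$, and suppose $n\ge2$. Let $L'$ be obtained by deleting the first row and column, and let $l$ be the first column without its first entry. For real $z$,
$$L_{11}\det L'-\det L=l^*(\operatorname{adj}L')\,l.$$
Write $L'=\sum_kz_{j(k)}u_ku_k^*$ with fixed vectors $u_k$. By the Cauchy–Binet formula, the right side equals
$$\sum_{|S|=n-2}|\det(l(z),u_k:k\in S)|^2\prod_{k\in S}z_{j(k)}.$$
Each determinant in this sum is a linear form in $z$. It vanishes at $\mathbf 1$, because $L(\mathbf 1)$ is the identity. Applying (5.3) to its real and imaginary parts gives $\Psi(q\det L)\le\Psi(qL_{11}\det L')$ for every polynomial $q$ with non-negative coefficients. By induction,
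$$\Psi(g)\le\Psi(L_{11}\cdots L_{nn}).$$

By (5.3) again, replacing two factors by their average cannot decrease $\Psi$. Repeatedly averaging the two most distant factors makes them all converge to $n^{-1}\operatorname{tr}L=\sum_jG(A_j)z_j$. This proves (5.1).

The bounds (5.2) follow as in Shorack and Wellner (1986). They are trivial if $\lambda=\sqrt n\,\epsilon<1/2$. Otherwise let $a=\lambda-1/(4\lambda)\ge0$. In the i.i.d. case, $P(\sqrt nD_n^+>x)\le e^{-2x^2}$ for all $x\ge0$ (Reeve (2024)). So (5.1) gives
$$P(D_n^+>\epsilon)\le4\lambda\int_a^\infty e^{-2x^2}dx\le4\lambda\int_a^\infty e^{-2\lambda^2-4\lambda(x-\lambda)}dx=e^{1-2\lambda^2}.$$
Reflection gives the two-sided bound. This completes the proof.

## Appendix

The first lemma bounds each mixed cumulant by the expected count of any one of the intervals involved. Stability was used to obtain multivariate normal limits by Ghosh *et al.* (2017). Here we need a form which survives tilting and allows intervals of very different sizes.

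LEMMA A.1. *For a stable sample, any partition, and real $a$ with $\max_j|a_j|\le1/4$,*
$$|\partial_j\partial_kK(a)|+|\partial_i\partial_j\partial_kK(a)|\le C\,EN(A_k)\quad\text{for all }i,j,k.$$

PROOF. By homogeneity, $g(z)\ne0$ whenever all the $z_j$ lie in one open half-plane bounded by a line through the origin. Let all the $z_j$ lie in the sector $S=\{|\arg z|<\pi/4\}$. Every zero $\zeta$ of $g$, regarded as a polynomial in its $k$-th variable, must then lie in $-\bar S$. Hence $z_k-\zeta\in S$, and
$$z_k\,\partial_kg(z)/g(z)=\sum_\zeta z_k/(z_k-\zeta)$$
has non-negative real part.

So $\partial_kK$ is holomorphic with non-negative real part on the complex polydisc $\max_j|a_j|<\pi/4$. Its value at the origin is $EN(A_k)$. For $\max_j|a_j|\le1/2$, Carathéodory's inequality applied to $u\mapsto\partial_kK(ua)$ gives
$$|\partial_kK(a)|\le\frac{1+2/\pi}{1-2/\pi}\,EN(A_k).$$
Cauchy's estimates complete the proof.

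For $z\in\mathbb R^d$, write $z^\vee=\max(0,z_1,\dots,z_d)$.

LEMMA A.2. (i) *Let $Z$ and $Z'$ be independent centered normal vectors, and let $O$ be an open convex set with $P(Z+Z'\in O)>1/2$. Then $P(Z\in O)\ge P(Z+Z'\in O)$.*

(ii) *Let $Z$ and $Z^0$ be normal vectors, possibly degenerate. Suppose that $Ee^{b\cdot Z}\le e^\Delta Ee^{b\cdot Z^0}$ for some finite $\Delta$ and all $b\in\mathbb R^d$. Then $E\exp(Z^\vee)\le e^\Delta E\exp((Z^0)^\vee)$.*

PROOF. Let $q(w)=P(Z+w\in O)$, and let $\Phi$ be the standard normal distribution function. If $q(w)$ and $q(-w)$ are positive, the inequality of Ehrhard (1983) for convex sets gives
$$\Phi^{-1}(q(w))+\Phi^{-1}(q(-w))\le2\Phi^{-1}(q(0)).$$
Since $\Phi(x+y)+\Phi(x-y)\le\max(1,2\Phi(x))$, we get $q(w)+q(-w)\le\max(1,2q(0))$. This also holds if either term vanishes. Averaging over $w=Z'$ proves (i).

For (ii), denote the means by $\mu,\mu^0$ and the covariance matrices by $\Sigma,\Sigma^0$. The hypothesis says that
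$$\begin{pmatrix}2\Delta&(\mu^0-\mu)'\\ \mu^0-\mu&\Sigma^0-\Sigma\end{pmatrix}$$
is positive semidefinite. Let $(\zeta,Z')$ be a centered normal vector with this covariance matrix, independent of $Z$. By Jensen's inequality,
$$E\exp(Z^\vee)\le E\exp\{\zeta+(Z+Z')^\vee\}.$$
Under the law with density $e^{\zeta-\Delta}$, the vector $Z+Z'$ is distributed as $Z^0$. This completes the proof.

We return to the notation of Section 3. For a standard Brownian motion $B$, let
$$\mathcal H(T)=E\exp\Big\{\max_{0\le u\le T}(B(u)-u/2)\Big\}.$$
The maximum exceeds $x>0$ with probability
$$P(B(T)-T/2>x)+e^{-x}P(B(T)+T/2>x).$$
Integrating against $e^x\,dx$ gives
$$\mathcal H(T)\le2+\sqrt T+T/2.\tag{A.1}$$

LEMMA A.3. *Fix $\eta,\gamma,U>0$ and an integer $d\ge1$, and let $T=d\eta$. Consider a sequence of stable samples with uniform $G$, along which $\lambda\to\infty$ and $\theta\lambda$ is bounded. Then, uniformly for $t=\frac12+u/\lambda$ with $|u|\le U$,*
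$$\lambda e^{2\lambda^2}P\Big(\max_{0\le j\le d}\xi\Big(t+\frac{j\eta}{16\lambda^2}\Big)>-\gamma\Big)\le\frac{e^\gamma\mathcal H(T)}{\sqrt{8\pi}}\,e^{-8(u+\theta\lambda/12)^2}+o(1).\tag{A.2}$$

PROOF. We let $u$ depend on $n$ and pass to subsequences freely. Note that $\theta\to0$. If $r(t)$ stays away from zero, the left side of (A.2) tends to zero by (3.6). So we may assume that $\operatorname{Var}W(t)\sim n/4$.

Partition $[0,1]$ into $[0,t]$, the $d$ short intervals between the points in (A.2), and the remainder. Each short interval has expected count $\eta/\theta^2$. Put
$$V_j=\xi(t+j\eta/(16\lambda^2))-\xi(t),\qquad1\le j\le d.$$
For fixed $b\in\mathbb R^d$, let $P_b$ be the law tilted by $\exp(\theta W(t)+b\cdot V)$. All the coordinates of the corresponding vector $a$ are $O(\theta)$.

Let $\mu_n$ and $\Sigma_n$ be the mean and covariance matrix of $V$ under $P_0$. By Lemma A.1, second and third derivatives of $K$ which involve a short interval are $O(\theta^{-2})$. Hence $\mu_n$ and $\Sigma_n$ are bounded. With $\kappa$ as in (3.4), Taylor's formula gives
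$$\log Ee^{\theta W(t)+b\cdot V}=\kappa+b\cdot\mu_n+\tfrac12b'\Sigma_nb+O(\theta).\tag{A.3}$$
We may suppose that $\mu_n$ and $\Sigma_n$ converge. Let $Z$ be normal with the limiting mean and covariance matrix.

The same expansion holds for an i.i.d. uniform sample, with $\kappa^0$, say, in place of $\kappa$. In that case the observations remain i.i.d. under $P_0$, with density $(1-t+te^\theta)^{-1}$ to the right of $t$. The limiting means are therefore $-j\eta/2$, and the limiting covariances are $\eta\min(j,k)$. So the limit vector is
$$Z^0=(B(j\eta)-j\eta/2)_{1\le j\le d}.$$
By (3.4) with all $p_i=t$, and by Jensen's inequality,
$$\kappa^0-2\lambda^2=-16\int_0^1(1-x)(u+\theta\lambda x/4)^2dx+o(1)\le-8(u+\theta\lambda/12)^2+o(1).\tag{A.4}$$

By Lemma 2.1(ii), we may suppose that $\kappa^0-\kappa\to\Delta\in[0,\infty]$. If $\Delta$ is finite, that lemma and (A.3) give $Ee^{b\cdot Z}\le e^\Delta Ee^{b\cdot Z^0}$ for all $b$. Lemma A.2(ii) then yields
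$$e^{-\Delta}E\exp(Z^\vee)\le\mathcal H(T).\tag{A.5}$$
This is trivially true if $\Delta=\infty$.

Next we find the joint behaviour of $\xi(t)$ and $V$. Under $P_b$, the count $N[0,t]$ is a sum of independent Bernoulli variables. By Lemma A.1, its variance is $\operatorname{Var}W(t)+O(n\theta)\sim n/4$. By the same lemma, its mean differs from that under $P_0$ by $O(1/\theta)=o(\sqrt n)$. A bounded change in $\xi(t)$ also changes the count by $O(1/\theta)$. So (3.3) shows that, for any bounded sequence $y_n$ in the lattice of values of $\xi(t)$,
$$\sqrt{\pi n/2}\;P_b(\xi(t)=y_n)=w_n+o(1).$$
Here $w_n\in[0,1]$ depends on neither $b$ nor $y_n$, and we may suppose that $w_n\to w$.

Together with (A.3), this shows that the Laplace transform of the measure
$$\sqrt{\pi n/2}\;P_0(\xi(t)=y_n,\ V\in\cdot\,)$$
tends to $wEe^{b\cdot Z}$ for every $b$. These measures therefore converge weakly to $w$ times the law of $Z$.

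Fix $Q>\gamma$. Summing over lattice points, we have
$$P(|\xi(t)|\le Q,\ \xi(t)+V^\vee>-\gamma)=e^{\kappa-4\lambda^2}\sum_{|y|\le Q}e^{-y}P_0(\xi(t)=y,\ V^\vee>-\gamma-y).$$
The lattice has span $\theta$, and $\theta\sqrt{\pi n/2}=\lambda\sqrt{8\pi}$. Thus $\lambda\sqrt{8\pi}$ times the sum is the integral of a uniformly bounded step function over a bounded interval. By the weak convergence just proved and Fatou's lemma, its upper limit is at most
$$\int_{-\infty}^\infty e^{-y}P(Z^\vee\ge-\gamma-y)\,dy=e^\gamma E\exp(Z^\vee).$$

By (A.4) and (A.5), the part of the event in (A.2) on which $|\xi(t)|\le Q$ satisfies the asserted bound. By Lemma 3.1 and (3.5) with $\beta=2$, the remaining part adds at most $Ce^{2\gamma+200T-Q}$ to the left side. Letting $Q\to\infty$ completes the proof.

PROOF OF THEOREM 4.1. Take any sequence of stable samples with uniform $G$ and $n\to\infty$, and any $\lambda=\lambda_n\ge\lambda_1$. It suffices to find a subsequence along which
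$$\limsup e^{2\lambda^2}P(\sqrt nD_n^+>\lambda)\le1.$$
If $n\epsilon^4=\lambda^4/n$ is unbounded, Theorem 3.1 provides one. So assume that $\theta\lambda=4\lambda^2/\sqrt n$ is bounded, in which case $\theta\to0$. We may also assume that $\lambda$ has a limit, finite or infinite.

Fix $0<\eta\le1/4$. Put $\gamma=\eta^{1/4}$, and let $t_j=j\eta/(16\lambda^2)$ run through $[0,1]$. For large $n$ we can use (3.5) with $h=\eta$, $\beta=\eta^{-1/2}$, $x=\gamma$ and $y=0$. With (3.7), this gives
$$e^{2\lambda^2}P\Big(\sup_t\xi(t)>0,\ \max_j\xi(t_j)\le-\gamma\Big)\le C\eta^{-1}\exp(-\eta^{-1/4}).$$
The right side tends to zero with $\eta$. So (4.1) follows once we show, for all small $\eta$, that
$$\limsup e^{2\lambda^2}P\Big(\max_j\xi(t_j)>-\gamma\Big)\le e^\gamma.\tag{A.6}$$

Suppose first that $\lambda\to\lambda_\infty<\infty$. In proving (A.6) we may pass to a further subsequence along which the number of grid points is constant and the covariance matrix of $(W(t_j)/\sqrt n)_j$ converges. By Lemma A.1, the logarithm of the Laplace transform of this vector equals its quadratic term up to $O(n^{-1/2})$. So the vector converges in law to a centered normal vector $Z$.

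By Lemma 2.1(ii), the covariance matrix of $Z$ is at most that of a Brownian bridge at the limiting grid points. The values of the bridge can thus be written as $Z+Z'$, with $Z'$ centered normal and independent of $Z$.

Let $x=\lambda_\infty-\gamma/(4\lambda_\infty)$, which exceeds $\lambda_*$ for small $\eta$. The bridge reaches $x$ with probability $e^{-2x^2}<1/2$. Lemma A.2(i), with $O=\{z:\max_jz_j<x\}$, gives
$$P\Big(\max_jZ_j\ge x\Big)\le e^{-2x^2}\le e^{\gamma-2\lambda_\infty^2}.$$
This proves (A.6) in the first case.

Now suppose that $\lambda\to\infty$. Fix $d$, let $T=d\eta$, and divide the grid into blocks starting at the points $t=iT/(16\lambda^2)$. Write $t=\frac12+u/\lambda$, so that successive values of $u$ differ by $T/(16\lambda)$. By (3.6) and the calculation leading to (3.7), the blocks with $|u|>U$ contribute at most
$$C(1+T^{-1})\exp(\gamma+200T-c_0U^2/2)$$
to the left side of (A.6). There are $O(\lambda)$ other blocks. By Lemma A.3, the upper limit of their contribution is at most
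$$\frac{e^\gamma\mathcal H(T)}{\sqrt{8\pi}}\cdot\frac{16}T\int_{-\infty}^\infty e^{-8u^2}du=e^\gamma\,\frac{2\mathcal H(T)}T.$$
Let $U\to\infty$ and then $d\to\infty$. By (A.1) we obtain (A.6), and (4.1) is proved.

For $\lambda<\lambda_1$, trivially $e^{2\lambda^2}P(\sqrt nD_n>\lambda)\le e^{2\lambda_1^2}$. Hence (4.1) and reflection give $\limsup C_n\le\max(2,e^{2\lambda_1^2})$. Letting $\lambda_1\downarrow\lambda_*$ yields $\limsup C_n\le2$.

On the other hand, i.i.d. uniform samples are stable. By Kolmogorov's limit theorem, for each $\lambda>0$,
$$\liminf C_n\ge2e^{2\lambda^2}\sum_{k\ge1}(-1)^{k-1}e^{-2k^2\lambda^2}\ge2-2e^{-6\lambda^2}.$$
Letting $\lambda\to\infty$ gives (4.2). This completes the proof.
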